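# Sharp error bounds for treatment-control studies having an additional factor with an unknown sequential assignment mechanism

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose that one factor is completely randomized and a second is neither controlled nor recorded. Pashley, Hunter, McKeough, Rubin and Dasgupta found the variance of the difference in means when the second factor is assigned by independent tosses of one coin. We allow its assignment to react to everything that has happened earlier in the study. When units enroll in random order, the mean squared error is asymptotically at most $\pi^2/3$ times the largest value of their variance formula, and this constant is best possible. We find the sharp factor in closed form for every strength of the hidden factor, together with the worst-case limiting distribution and exact finite-sample counterparts. When the order of enrollment is recorded, a corrected estimator satisfies their two variance formulas to first order under every such mechanism.

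## 1 Introduction

Suppose that a two-level factor $A$ is completely randomized over $N$ units. Every unit must also receive some level of a second factor $B$, which the design does not control and the analyst does not see. Pashley et al. (2022) studied the difference in means $\widehat\theta_{A,1}$ in this setting. Their Theorem 1 gives its variance, and their Theorem 2 shows that Neyman's variance estimator is conservative. Both assume that the levels of $B$ are independent Bernoulli$(\pi_B)$ draws, independent of the assignment of $A$. The only unknown feature of the mechanism is thus the number $\pi_B$.

In their motivating example, $A$ and $B$ are two steps of a Cesarean section, and the hospital chooses $B$. Operations take place one after another. A surgeon may change technique in response to earlier patients, their assignments and their outcomes. We call such a mechanism *sequential*.

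A toy example shows that this matters. Take four patients, two per level of $A$, whose outcome is 1 under $+1_B$ and 0 under $-1_B$. Each patient gets the level of $B$ whose earlier recipients have the smaller difference in counts between the two levels of $A$. One fair coin, tossed at the start, decides which level wins ties. Table 1 lists the possibilities.

**Table 1.** The toy example when $+1_B$ wins ties. The other toss reverses all levels of $B$ and the sign of the estimate.

| Levels of $A$ | `++--` | `+-+-` | `+--+` | `-++-` | `-+-+` | `--++` |
|---|---|---|---|---|---|---|
| Levels of $B$ | `+-++` | `+-+-` | `+-++` | `+-++` | `+-+-` | `+-++` |
| $\widehat\theta_{A,1}$ | $-1/2$ | $1$ | $1/2$ | $-1/2$ | $-1$ | $1/2$ |

Each patient's level of $B$ is a fair coin independent of the whole assignment of $A$, and the estimator is unbiased. Yet its variance is $1/2$, whereas the Bernoulli formula gives at most $1/4$.

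The cause is that a completely randomized list becomes partly predictable as it is used. Blackwell and Hodges (1957) computed the largest bias that guessing can produce. Proschan (1994) evaluated the type I error under a specified guessing strategy and showed that the distortion persists in large trials. We instead maximize the mean squared error and the two-sided tail probabilities over all sequential mechanisms, including those that use outcomes. This is a different problem from maximizing bias: one of our extremal mechanisms is exactly unbiased.

A sequential mechanism is also a form of interference. Sävje et al. (2021) control the error through the amount of interference, but here each unit may affect all later ones. The martingale estimators of Bojinov and Shephard (2019) and Li and Zhao (2026) divide by conditional assignment probabilities, which reach zero at the end of a completely randomized list. To our knowledge, the extremal problem studied here has not been solved before.

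We answer three questions: (i) how large can the error of $\widehat\theta_{A,1}$ be under a sequential mechanism, (ii) what happens to the usual confidence interval, and (iii) can the formulas of Pashley et al. be restored without observing $B$? Section 2 sets up notation. Section 3 answers (i) and (ii), and Section 4 answers (iii). Section 5 gives numerical values. Proofs are in the supplementary material, where the techniques we borrow are credited.

## 2 Notation

### 2.1 Potential outcomes and rules

Unit $i$ has fixed potential outcomes $Y_i(a,z_B)$. Here $a\in\{+,-\}$ is the level of $A$, and $z_B$ ranges over a finite set, coded $\pm1$ when there are two levels. The arm sizes are $N_+,N_-\ge2$, with $p=N_+/N$ and $q=1-p$. The main effect $\theta_A$ is the average of $Y_i(+,z_B)-Y_i(-,z_B)$ over units and levels of $B$. For a unit-level quantity $x_i$, let $\bar x$ be its mean and $S_x^2=\sum_i(x_i-\bar x)^2/(N-1)$.

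A *rule* $r$ specifies a distribution $r_i(\cdot\mid a)$ on the levels of $B$ for each $i$ and $a$. Let $X_i(a;r)$ and $v_i(a;r)$ be the mean and variance of $Y_i(a,z_B)$ under this distribution. Suppressing $r$, put

$$
\tau_i=X_i(+)-X_i(-),\qquad \mu_i=\frac{qX_i(+)+pX_i(-)}{\sqrt{pq}},\qquad \omega_i=\frac{v_i(+)}p+\frac{v_i(-)}q .
$$

Expanding squares gives $S^2_\mu+S^2_\tau=S^2_{X(+)}/p+S^2_{X(-)}/q$. We may therefore define

$$
V(r)=\frac{S_\mu^2+\bar\omega}{N}=\sum_a\frac{S^2_{X(a)}+\bar v(a)}{N_a}-\frac{S_\tau^2}{N}. \tag{1}
$$

The *Bernoulli rule* gives every unit probability $\pi_B$ of $+1_B$, whatever its level of $A$. For this rule, (1) is the formula in Theorem 1 of Pashley et al.

### 2.2 Assignment mechanisms, observed outcomes and estimands

Units enroll in a uniformly random order $i_1,\dots,i_N$. The $k$th receives level $A_k$, and $W_k=1\{A_k=+\}$. The list $(W_k)$ is uniform over sequences with $N_+$ ones and is independent of the order. Let $B_k$ be the level of $B$ received, so that $Y_k^{\rm obs}=Y_{i_k}(A_k,B_k)$. The history $\mathcal F_k$ is generated by $(i_j,W_j,B_j)_{j\le k}$ and an independent random seed.

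Fix a class $\mathcal R$ of rules. A *sequential mechanism* chooses an $\mathcal F_{k-1}$-measurable rule $r_k\in\mathcal R$ at each step. Then $B_k$ is drawn, with fresh randomness, from the distribution that $r_k$ prescribes for $(i_k,A_k)$. The mechanism may depend on the table of potential outcomes. It is *static* if it always uses one fixed rule, in which case the order is irrelevant.

The *realized rule* $\tilde r$ gives each unit the probabilities that applied to it at enrollment. The estimand is

$$
\theta=\bar\tau(\tilde r).
$$

For the static Bernoulli rule, $\theta$ is the weighted effect in Proposition 1 of Pashley et al. If no unit has an $A\times B$ interaction and the rules ignore $a$, then $\theta=\theta_A$ under every mechanism.

We use the standardized assignments and their predictions,

$$
\eta_k=\frac{W_k-p}{\sqrt{pq}},\qquad \delta_k=E(\eta_k\mid\mathcal F_{k-1})=-\frac{\sum_{j<k}\eta_j}{N-k+1}.
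$$

Limits are taken along sequences of populations and classes, under the following conditions with fixed $p_0>0$, $C_0$ and $L$.

**(C1)** $p_0\le p\le1-p_0$ and $N^{-1}\sum_i\max_{a,z_B}Y_i(a,z_B)^4\le C_0$.

**(C2)** $\mathcal R$ is compact and convex. Either it lies in the convex hull of $L$ rules, or it is a product of unit-level sets.

Condition (C2) covers the Bernoulli rules. With a fixed number of levels, it covers rules that depend on $A$ and on a fixed number of strata. It also covers the class of all rules.

## 3 Inference on the effect of factor $A$ when the order of enrollment is unknown

The difference in means is $\widehat\theta_{A,1}=(N\sqrt{pq})^{-1}\sum_k\eta_kY_k^{\rm obs}$. Neyman's variance estimator is $\widehat V=\sum_a\hat s^2(a)/N_a$, where $\hat s^2(a)$ is the sample variance in arm $a$. Our benchmark is a routine extension of Theorems 1 and 2 of Pashley et al.

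**Proposition 1 (Static mechanisms).** *Under a fixed rule $r$,*

$$
E\widehat\theta_{A,1}=\theta,\qquad \operatorname{Var}(\widehat\theta_{A,1})=V(r),\qquad E\widehat V-V(r)=S^2_\tau(r)/N .
$$

The worst static variance is therefore $V^*=\max_{r\in\mathcal R}V(r)$. To measure how far switching between rules can move the outcomes, define

$$
H(r,c')=\frac1N\sum_i\big\{(\mu_i(r)-c')^2+\omega_i(r)\big\}.
$$

Let $c$ minimize $\max_{r\in\mathcal R}H(r,c')$ over $c'$, and set

$$
s^2=\max_{r\in\mathcal R}H(r,c),\qquad b=\max_{r\in\mathcal R}|\bar\mu(r)-c|,\qquad \rho=b/s,
$$

with $\rho=0$ if $s=0$. Lemma 2 shows that $(N-1)V^*\le s^2\le NV^*$ and $0\le\rho\le1$. Our bound is attained under the following symmetry condition.

**(S)** $H(r,c)=s^2$ for all $r\in\mathcal R$, and there are $r^\pm\in\mathcal R$ with $\bar\mu(r^\pm)=c\pm b$.

The main example is the *constant-effect model*. In it, $\mathcal R$ consists of the Bernoulli rules with $\pi_B\in[0,1]$, and

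$$
Y_i(a,z_B)=Y_i(a,\cdot)+z_B\theta_B/2,\qquad z_B=\pm1. \tag{2}
$$

The effects of $A$ may vary between units, and $\theta=\theta_A$. Let $V_0$ and $\mu_i^0$ be the values of (1) and $\mu_i$ when $\theta_B=0$. With $u=2\pi_B-1$,

$$
\mu_i=\mu_i^0+\frac{u\theta_B}{2\sqrt{pq}},\qquad \omega_i=\frac{(1-u^2)\theta_B^2}{4pq}. \tag{3}
$$

Hence (S) holds with $c=\bar\mu^0$, $b=|\theta_B|/(2\sqrt{pq})$ and $s^2=\sigma^2+b^2$, where $\sigma^2=(N-1)V_0$. Every $\rho\in[0,1]$ occurs in this model.

We next define the law that replaces the half-normal. Let $Z$ be a standard Brownian motion. Let $\mathfrak m$ be an independent Brownian meander, that is, Brownian motion conditioned to stay positive on $(0,1]$. Put

$$
T_\rho=\max_{0\le t\le1}\big\{\sqrt{1-\rho^2}\,Z_t+\rho\,\mathfrak m_t\big\}.
$$

**Proposition 2 (Law of $T_\rho$).** *The distribution function of $T_\rho$ is continuous, and strictly increasing on $(0,\infty)$. For $\rho<1$, $\gamma=\arccos\rho$ and $w>0$,*

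$$
E\exp\Big(-\frac{T_\rho^2\sinh^2w}{2\sin^2\gamma}\Big)=\frac\pi\gamma\,\frac{\sinh w}{\sinh(\pi w/\gamma)}. \tag{4}
$$

*The second moment is*

$$
\kappa(\rho):=ET_\rho^2=\frac{1-\rho^2}{3}\Big(\frac{\pi^2}{\arccos^2\rho}-1\Big). \tag{5}
$$

*It increases continuously from $\kappa(0)=1$ to $\kappa(1)=\pi^2/3$.*

Suprema in the following theorem, our main result, are over all sequential mechanisms with rules in $\mathcal R$.

**Theorem 1 (Worst-case error of $\widehat\theta_{A,1}$).** *Assume (C1) and (C2).*

*(a) The mean squared error satisfies*

$$
\sup E(\widehat\theta_{A,1}-\theta)^2\le\kappa(\rho)V^*+o(N^{-1})\le\frac{\pi^2}{3}V^*+o(N^{-1}).
$$

*More generally, for every nondecreasing convex $f$ on $[0,\infty)$ of at most quadratic growth,*

$$
\sup Ef\big(\sqrt N|\widehat\theta_{A,1}-\theta|\big)\le Ef(sT_\rho)+o(1). \tag{6}
$$

*(b) Under (S), equality holds in (6). In particular, the worst-case mean squared error is $\kappa(\rho)V^*+o(N^{-1})$. If also $\liminf s>0$, then uniformly in $x$,*

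$$
\sup P\big(\sqrt N|\widehat\theta_{A,1}-\theta|>sx\big)=P(T_\rho>x)+o(1).
$$

*A single mechanism, given in (12), attains all these suprema up to the stated errors.*

*Remark 1 (Interpretation).* If $\mathcal R$ is a single rule, then $\rho=0$ and $\kappa=1$, in agreement with Pashley et al. Model (2) shows that $\kappa(\rho)$ cannot be lowered at any $\rho$. Near zero, $\kappa(\rho)=1+16\rho/(3\pi)+O(\rho^2)$. So a weak hidden factor can inflate the error to first order in $\theta_B$, whereas under a Bernoulli mechanism the inflation is of second order. The extremal mechanism guesses that the next unit will join the under-filled arm, and picks the rule that would then push the accumulated error away from zero.

*Remark 2 (Random order is needed).* Suppose units enroll in the fixed order $1,\dots,N$, and use the Bernoulli rules. Take the bounded outcomes $Y_i(a,z_B)=\psi(i/N)z_B$, where $\psi(t)=\min\{\sqrt{t/(1-t)},\Gamma\}$. Then $\theta=0$ and $NpqV^*\to\int_0^1\psi^2$. The choice $B_k=\operatorname{sgn}\delta_k$ has bias $(N\sqrt{pq})^{-1}\sum_k\psi(k/N)E|\delta_k|$. The hypergeometric central limit theorem gives $\sqrt NE|\delta_{\lceil tN\rceil}|\to\sqrt{2t/\{\pi(1-t)\}}$. By Fatou's lemma, $\liminf \text{bias}^2/V^*\ge(2/\pi)\int_0^1\psi^2$, which is unbounded in $\Gamma$.

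There are also exact results at every sample size. Put $\epsilon_k=W_k/N_+-(1-W_k)/N_-$ and

$$
\mathcal K=\max_{k\le N}\Big|\sum_{j\le k}\epsilon_j\Big|.
$$

This has the null law of the two-sample Kolmogorov–Smirnov statistic. The *balancing mechanism* gives the $k$th unit the level $z_B=\pm1$ with the smaller value of $|\sum_{j<k:B_j=z_B}\epsilon_j|$. One initial fair coin settles all ties. This is the mechanism of Table 1.

**Theorem 2 (Exact finite-sample bounds).** *The following hold for all $N_+$ and $N_-$.*

*(a) In model (2), among mechanisms that use only the seed and past levels of $A$ and $B$,*

$$
\max E(\widehat\theta_{A,1}-\theta_A)^2=V_0+\theta_B^2\,E\mathcal K^2 .
$$

*The balancing mechanism attains the maximum. Under it, $\widehat\theta_{A,1}$ is unbiased, and each $B_k$ is a fair coin independent of $(W_1,\dots,W_N)$.*

*(b) Let $B$ have any number of levels, and let the order be random or fixed. Suppose that, for each $a$, all $Y_i(a,z_B)$ lie in one interval of length $R$. For every sequential mechanism whose rules are point masses, and every nondecreasing convex $f$,*

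$$
Ef(|\widehat\theta_{A,1}-\theta|)\le Ef(R\mathcal K).
$$

*Equality holds for $Y_i(a,z_B)=R\,1\{z_B=+1\}$ and the balancing mechanism.*

*Remark 3 (Comparison with the Bernoulli formula).* In model (2), the formula of Pashley et al. is at most $V_0+\theta_B^2/(4Npq)$. Part (a) replaces $1/(4Npq)$ by $E\mathcal K^2\sim\pi^2/(12Npq)$. This gives the constant $\pi^2/3$ by a route independent of Theorem 1.

Any mechanism can be put in the form required by (b) by moving its coin tosses into the seed. The estimand then becomes the average effect at the levels selected. It remains $\theta_A$ when there is no unit-level interaction and the rules ignore $a$.

### 3.1 Variance estimation and confidence intervals

Let $d_\alpha(\sigma_0,b_0)$ be the largest $(1-\alpha)$-quantile of $\max_t(\sigma'Z_t+b'\mathfrak m_t)$ over $0\le\sigma'\le\sigma_0$ and $0\le b'\le b_0$.

**Corollary 1.** *Assume model (2), condition (C1) and $\liminf s>0$.*

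*(a) If the effect of $A$ is constant, then under mechanism (12), $E\widehat V\le V^*+o(N^{-1})$. The interval $\widehat\theta_{A,1}\pm z_{\alpha/2}\widehat V^{1/2}$ covers $\theta_A$ with probability at most $P(T_\rho\le z_{\alpha/2})+o(1)$.*

*(b) If $|\theta_B|\le\Theta$ for a known constant $\Theta$, then*

$$
\widehat\theta_{A,1}\pm N^{-1/2}d_\alpha\Big(\sqrt{N\widehat V},\ \frac{\Theta}{2\sqrt{pq}}\Big)
$$

*covers $\theta_A$ with probability at least $1-\alpha-o(1)$, uniformly over sequential mechanisms.*

When $\Theta=0$, the interval in (b) is Neyman's.

## 4 Inference on the effect of factor $A$ when the order of enrollment is available

If the order is recorded, then $\delta_k$ is known, and the predictable part of each assignment can be removed. This idea underlies the skill scoring of Diaconis and Graham (1981). Put

$$
\hat\mu_k=\frac{\eta_k^2Y_k^{\rm obs}}{\sqrt{pq}},\qquad \hat\ell_k=\frac1k\sum_{j\le k}\hat\mu_j,\qquad \hat\ell_0=0,
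$$

and define

$$
\widetilde\theta_{A}=\widehat\theta_{A,1}-\frac1N\sum_{k=1}^N\big\{\delta_k\hat\mu_k+(\eta_k-\delta_k)\hat\ell_{k-1}\big\}.
$$

This estimator uses no information about $B$ and never divides by a conditional probability.

**Theorem 3 (Sampling properties of $\widetilde\theta_A$).** *Assume (C1). Uniformly over all sequential mechanisms, $E(\widetilde\theta_A-\theta)=O(N^{-1}\log N)$, and*

$$
E(\widetilde\theta_A-\theta)^2=EV(\tilde r)+O(N^{-3/2}\log N),
$$

$$
E\widehat V-E(\widetilde\theta_A-\theta)^2=\frac{ES^2_\tau(\tilde r)}{N}+O(N^{-3/2}\log N).
$$

*If (C2) also holds, then $EV(\tilde r)\le V^*+O(N^{-3/2})$.*

*Remark 4 (Discussion of Theorem 3).* The two displays are the formulas of Theorems 1 and 2 of Pashley et al., evaluated at the realized rule and averaged. The correction lowers the worst-case factor from $\kappa(\rho)$ to 1. By Proposition 1, it costs nothing to first order when the mechanism is static.

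## 5 Numerical results

Formula (4) identifies $T_\rho^2$ at several values of $\rho$, as shown in Table 2. The chi-squared variables are independent, and $K$ has Kolmogorov's distribution. All entries are computed from these laws.

**Table 2.** Limiting worst-case behavior.

| $\rho$ | Law of $T_\rho^2$ | $\kappa(\rho)$ | $P(T_\rho\le1.96)$ | 95% point of $T_\rho$ |
|---|---|---|---|---|
| $0$ | $\chi_1^2$ | $1$ | 0.950 | 1.96 |
| $1/2$ | $\chi_2^2$ | $2$ | 0.854 | 2.45 |
| $1/\sqrt2$ | $\chi_2^2+\chi_1^2/2$ | $5/2$ | 0.798 | 2.58 |
| $1$ | $4K^2$ | $\pi^2/3$ | 0.708 | 2.72 |

Under model (2) with a constant effect of $A$ and potential-outcome variance $S^2$, we have $\rho^2=\theta_B^2/\{\theta_B^2+4S^2(1-1/N)\}$. The first simulation model of Pashley et al. has $\theta_B=2$ and unit error variance, so $\rho\to1/\sqrt2$. In that model, a sequential mechanism multiplies the limiting mean squared error by $5/2$. It also brings the limiting coverage of the nominal 95% interval below 80%.

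## 6 Discussion

Independent assignment of the hidden factor is a substantive assumption, even without interaction. With random enrollment, dropping it costs a factor of at most $\kappa(\rho)\le\pi^2/3$ in mean squared error, and this factor is attained. Recording the order of enrollment removes the cost.

Some questions remain. When (S) fails, Theorem 1 gives an upper bound that need not be attained by the particular table. Theorem 3 concerns moments and does not assert asymptotic normality. Finally, with interaction, $\theta$ can differ from $\theta_A$, as it already does under the Bernoulli mechanism.

## References

- Blackwell, D. and Hodges, J. L. (1957). Design for the control of selection bias. *Ann. Math. Statist.* 28, 449–460.
- Bojinov, I. and Shephard, N. (2019). Time series experiments and causal estimands: exact randomization tests and trading. *J. Amer. Statist. Assoc.* 114, 1665–1682.
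- Chatterjee, S. (2005). A simple invariance theorem. arXiv:math/0508213.
- Chen, Z. and Epstein, L. G. (2022). A central limit theorem for sets of probability measures. *Stochastic Process. Appl.* 152, 424–451.
- Diaconis, P. and Graham, R. (1981). The analysis of sequential experiments with feedback to subjects. *Ann. Statist.* 9, 3–23.
- Durrett, R. T., Iglehart, D. L. and Miller, D. R. (1977). Weak convergence to Brownian meander and Brownian excursion. *Ann. Probab.* 5, 117–129.
- Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables. *J. Amer. Statist. Assoc.* 58, 13–30.
- Iyengar, S. (1985). Hitting lines with two-dimensional Brownian motion. *SIAM J. Appl. Math.* 45, 983–989.
- Kallenberg, O. (1988). Spreading and predictable sampling in exchangeable sequences and processes. *Ann. Probab.* 16, 508–534.
- Kennedy, D. P. (1976). The distribution of the maximum Brownian excursion. *J. Appl. Probab.* 13, 371–376.
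- Li, X. and Zhao, A. (2026). Design-based theory for causal inference from adaptive experiments. arXiv:2602.21998.
- Metzler, A. (2010). On the first passage problem for correlated Brownian motion. *Statist. Probab. Lett.* 80, 277–284.
- Pashley, N. E., Hunter, K. B., McKeough, K., Rubin, D. B. and Dasgupta, T. (2022). Causal inference from treatment-control studies having an additional factor with unknown assignment mechanism. arXiv:2202.03533.
- Proschan, M. (1994). Influence of selection bias on type I error rate under random permuted block designs. *Statist. Sinica* 4, 219–231.
- Sävje, F., Aronow, P. M. and Hudgens, M. G. (2021). Average treatment effects in the presence of unknown interference. *Ann. Statist.* 49, 673–701.

# Supplementary Material

## A Properties of the assignment process

Write $P$ for the law of the experiment. Let $Q$ be the law obtained when the $W_k$ are instead independent Bernoulli$(p)$. On histories impossible under $P$, extend the mechanism in any way within $\mathcal R$. Unmarked expectations and norms refer to $P$. Constants $C$ depend only on $p_0$, $C_0$ and $L$, and in the proof of Theorem 1 also on $f$.

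Let $\mathcal F_k^-$ be generated by $\mathcal F_{k-1}$ and $i_k$. Write $\mu_{(k)}=\mu_{i_k}(r_k)$ and $\omega_{(k)}=\omega_{i_k}(r_k)$, and put

$$
e_k=\eta_k\{Y_k^{\rm obs}-X_{i_k}(A_k;r_k)\}/\sqrt{pq}.
$$

Checking the two values of $W_k$ gives

$$
N(\widehat\theta_{A,1}-\theta)=\sum_k(\mu_{(k)}\eta_k+e_k). \tag{7}
$$

Under both laws, $e_k$ has mean zero given $(\mathcal F_k^-,W_k)$. Also $E_Q(e_k^2\mid\mathcal F_k^-)=\omega_{(k)}$.

Let $M_k=1+\max_{a,z_B}|Y_{i_k}(a,z_B)|$. It is independent of the list $(W_j)$, and $\|M_k\|_4\le C$ under (C1). The variable $\delta_k$ is the average of $\eta_k,\dots,\eta_N$. Hoeffding's (1963) tail inequality for sampling without replacement therefore gives

$$
\|\delta_k\|_4\le C(N-k+1)^{-1/2}. \tag{8}
$$

**Lemma 1.** *Assume (C1), and let $j\in\{1,2\}$. Let $\phi_k$ be a function of the history through step $k$, with $|\phi_k|\le CM_k^j$ on all histories and $E_Q(\phi_k\mid\mathcal F_k^-)=0$. Then*

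$$
|E(\phi_k\mid\mathcal F_k^-)|\le CM_k^j|\delta_k|,\qquad \Big\|\sum_{k=l+1}^m\phi_k\Big\|_{4/j}\le C\sqrt{m-l}.
$$

*Proof.* Given $\mathcal F_k^-$, the laws of step $k$ under $P$ and $Q$ differ only in the probability that $W_k=1$, by $\sqrt{pq}\,\delta_k$. This proves the first bound. By (8) and independence, the sum of the conditional means has norm at most $C\sum_{k=l+1}^m(N-k+1)^{-1/2}\le2C\sqrt{m-l}$. The remainder is a martingale whose increments are bounded in $L^{4/j}$. Burkholder's and Minkowski's inequalities bound its norm by $C\sqrt{m-l}$. ∎

**Lemma 2.** *For compact convex $\mathcal R$, we have $(N-1)V^*\le s^2\le NV^*$ and $b\le s$. Under (C1), $|c|\le C$ and $s\le C$.*

*Proof.* We have

$$
H(r,c')=\tfrac{N-1}{N}S_\mu^2(r)+\bar\omega(r)+(\bar\mu(r)-c')^2. \tag{9}
$$

So $c$ is unique and lies in the interval $\bar\mu(\mathcal R)$, and $b\le s$. The bounds on $c$ and $s$ follow.

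The $i$th summand of $H$ is the variance of $\eta\{Y_i(A,B)/\sqrt{pq}-c'\}$ when $A$ is assigned by a $p$-coin and $B$ by $r$. The law of this variable is affine in $r$, so $H$ is concave in $r$. It is convex in $c'$. The minimax theorem gives $s^2=\max_r\min_{c'}H(r,c')$. Now compare (9) with (1). ∎

Let $H_k(r)$ and $\bar\mu_k(r)$ be the averages defining $H(r,c)$ and $\bar\mu(r)$, taken only over the units $\{i_k,\dots,i_N\}$.

**Lemma 3.** *Under (C1) and (C2), there are variables $\Delta_k\ge0$ with $E\Delta_k=E_Q\Delta_k\le C(N-k+1)^{-1/2}$ such that, for all $r\in\mathcal R$,*

$$
H_k(r)\le s^2+\Delta_k,\qquad |\bar\mu_k(r)-c|\le b+\Delta_k .
$$

*Under (S), we may also require $|H_k(r)-s^2|\le\Delta_k$ and $|\bar\mu_k(r^\pm)-(c\pm b)|\le\Delta_k$.*

*Proof.* The remaining units are a simple random sample. For any fixed array with bounded mean square, their average differs from the population average by at most $C(N-k+1)^{-1/2}$ in $L^2$. We take $\Delta_k$ to be the sum of these absolute differences over a bounded number of arrays, chosen as follows. Write $h_i(r)=(\mu_i(r)-c)^2+\omega_i(r)$.

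In the convex-hull case, $\mu_i$ and $h_i$ are polynomials of degree at most two in the $L$ mixing weights. Use their coefficient arrays, which have bounded mean squares by (C1).

In the product case, use $\max_r h_i(r)$, $\max_r\mu_i(r)$ and $\min_r\mu_i(r)$. Their population averages are the corresponding extrema over $\mathcal R$. Under (S), each $h_i$ is constant in $r$, because their sum is constant on a product set. Add the arrays $\mu_i(r^\pm)$ for the last claim. ∎

**Lemma 4.** *Under (C1), $\|N\widehat V-NV(\tilde r)-S^2_\tau(\tilde r)\|_1\le CN^{-1/2}$.*

*Proof.* For $j=1,2$, apply Lemma 1 to $W_k(Y_k^{\rm obs})^j/p$ minus its conditional $Q$-mean. It shows that the first two sample moments in arm $+$ are within $CN^{-1/2}$, in $L^2$, of the population averages of $X_i(+;\tilde r)$ and $X_i(+;\tilde r)^2+v_i(+;\tilde r)$. All these quantities are bounded in $L^2$. Hence $\hat s^2(+)=S^2_{X(+)}+\bar v(+)+O(N^{-1/2})$ in $L^1$, with the right side evaluated at $\tilde r$. The other arm is the same. Now use (1). ∎

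## B Proofs of results in Section 3

### Proof of Proposition 1

Given the order and $(W_k)$, the $e_k$ in (7) are independent and centered. They contribute variance $N\bar\omega$. The $\eta_k$ have mean 0, variance 1 and covariances $-1/(N-1)$. So $\sum_k\mu_{(k)}\eta_k$ has mean 0 and variance $NS^2_\mu$. This proves the first two claims.

Given the units in arm $a$, the expectation of $\hat s^2(a)$ is the sample variance of their $X_i(a)$ plus the average of their $v_i(a)$. Thus $E\hat s^2(a)=S^2_{X(a)}+\bar v(a)$, and (1) gives the third claim. ∎

### Proof of Proposition 2

Let $Z'$ be a Brownian motion independent of $Z$. We use three published facts.

1. Conditionally on $\min_{[0,1]}Z'>-\varepsilon$, the process $Z'$ converges weakly in $C[0,1]$ to $\mathfrak m$ as $\varepsilon\downarrow0$ (Durrett et al., 1977).

2. For $x>0$, $P(\max\mathfrak m\le x)=\sum_{j\in\mathbb Z}(-1)^je^{-j^2x^2/2}$. This is the law of $2K$ (Kennedy, 1976).

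3. Start planar Brownian motion at polar coordinates $(R_0,\varphi)$ in the wedge $0<\varphi<\gamma$. The probability that it stays there through time 1 is

$$
\sqrt{2/\pi}\,R_0\,e^{-R_0^2/4}\sum_{n=1,3,\dots}\frac{\sin(n\pi\varphi/\gamma)}{n}\,\mathcal I_n(R_0^2/4).
$$

Here $\mathcal I_n=I_{(n\pi/\gamma-1)/2}+I_{(n\pi/\gamma+1)/2}$, and $I_\nu$ is the modified Bessel function (Iyengar, 1985; Metzler, 2010).

Let $\rho<1$ and $x>0$. The constraints $Z'>-\varepsilon$ and $Z\sin\gamma+Z'\cos\gamma<x$ define a wedge of angle $\gamma$. The starting point satisfies $R_0\sin\varphi=\varepsilon$ and $R_0\sin(\gamma-\varphi)=x$. Divide the probability in fact 3 by $P(\min Z'>-\varepsilon)\sim\varepsilon\sqrt{2/\pi}$, and let $\varepsilon\downarrow0$. The series $\sum_n\mathcal I_n(z)$ converges locally uniformly on $\operatorname{Re}z>0$, so dominated convergence and fact 1 give

$$
P(T_\rho\le x)=\frac\pi\gamma e^{-z}\sum_{n=1,3,\dots}\mathcal I_n(z),\qquad z=\frac{x^2}{4\sin^2\gamma}. \tag{10}
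$$

This function is analytic and nonconstant for $x>0$, and it tends to zero at the origin. It is therefore continuous and strictly increasing. Fact 2 gives the same conclusion for $\rho=1$.

Next use the standard integral $\int_0^\infty e^{-z\cosh2w}I_\nu(z)\,dz=e^{-2\nu w}/\sinh2w$. Put $\lambda=\cosh2w-1=2\sinh^2w$. Integrating (10) against $\lambda e^{-\lambda z}dz$ shows that the left side of (4) equals

$$
2\sinh^2w\cdot\frac\pi\gamma\cdot\frac{2\cosh w}{\sinh2w}\sum_{n=1,3,\dots}e^{-n\pi w/\gamma}=\frac\pi\gamma\frac{\sinh w}{\sinh(\pi w/\gamma)}.
$$

The right side is $1-(\pi^2/\gamma^2-1)w^2/6+O(w^4)$, which gives (5). The case $\rho=1$ follows by dominated convergence. Finally, $\kappa=\frac13(\sin\gamma/\gamma)^2(\pi^2-\gamma^2)$ decreases in $\gamma$ on $(0,\pi/2]$. ∎

### Proof of Theorem 1

We pass to independent assignments and reflect both the error and the imbalance at zero. The objective then becomes increasing in one set of increments and decreasing in the other, so the most negative covariance between them is the worst. The comparison uses a Slepian-type sign argument within Lindeberg's method, with a smoothed maximum as in Chatterjee (2005). Extremal strategies governed by the sign of a running sum also appear in Chen and Epstein (2022).

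By passing to subsequences, we may assume that $s\to s_\infty$ and $\rho\to\rho_\infty$. It suffices to prove the upper bounds along an arbitrary sequence of mechanisms, and equality along one. Put

$$
\xi_k=(\mu_{(k)}-c)\eta_k+e_k,\qquad G_k=N^{-1/2}\sum_{j\le k}\xi_j,\qquad D_k=N^{-1/2}\sum_{j\le k}\eta_j .
$$

Under $P$ we have $D_N=0$, so $G_N=\sqrt N(\widehat\theta_{A,1}-\theta)$ by (7). Lemma 1 gives

$$
\|G_N-G_n\|_4\le C\sqrt{1-n/N},\qquad 0\le n\le N. \tag{11}
$$

Set $\operatorname{sgn}0=1$. Under (S), the extremal mechanism is defined on all histories by

$$
r_k=\begin{cases}r^-&\text{if }\operatorname{sgn}G_{k-1}=\operatorname{sgn}D_{k-1},\\ r^+&\text{otherwise.}\end{cases} \tag{12}
$$

**Step 1: smooth test functions.** We will show that

$$
\limsup Ef(|G_N|)\le Ef(s_\infty T_{\rho_\infty}) \tag{13}
$$

for every nondecreasing $f$ with bounded derivatives of orders one to three, provided that $f$ is convex or (S) holds. We will also show that, under (S) and (12), $Ef(|G_N|)$ converges to the right side.

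This implies the theorem. For (6), replace $f$ by a tangent line beyond a large point. The error is uniformly small, by (11) with $n=0$. Then extend $f$ by $f(0)$ on the negative axis and mollify. For tail probabilities, approximate indicators from above and below and use the continuity in Proposition 2. Uniformity in $x$ follows because the functions are monotone and their limit is continuous.

**Step 2: change of measure.** Fix $t\in(0,1)$ and let $n=\lfloor tN\rfloor$. On $\mathcal F_n$,

$$
\frac{dP}{dQ}=\frac{\Pr\{\operatorname{Bin}(N-n,p)=N_+-\sum_{j\le n}W_j\}}{\Pr\{\operatorname{Bin}(N,p)=N_+\}}=g_t(|D_n|)+o(1),
$$

where $g_t(d)=(1-t)^{-1/2}\exp\{-d^2/(2(1-t))\}$. The error is uniform, by the local limit theorem for the binomial. Since $E_QG_n^2\le C$, (11) gives

$$
\big|Ef(|G_N|)-E_Q\{f(|G_n|)g_t(|D_n|)\}\big|\le C\sqrt{1-t}+o(1). \tag{14}
$$

Here $C$ does not depend on $t$. In Steps 3 and 4, constants may depend on $t$, and all expectations are under $Q$.

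**Step 3: reflection.** Define $x_k=\xi_k\operatorname{sgn}G_{k-1}$ and $y_k=\eta_k\operatorname{sgn}D_{k-1}$. For $x\in\mathbb R^n$, put

$$
\Lambda(x)=N^{-1/2}\max_{0\le j\le n}\sum_{k=j+1}^nx_k .
$$

Then $\Lambda(x)=\Lambda_n$ in Lindley's recursion $\Lambda_k=(\Lambda_{k-1}+N^{-1/2}x_k)^+$, $\Lambda_0=0$. On the other hand, $|G_k|=\big||G_{k-1}|+N^{-1/2}x_k\big|$. If the expression inside this absolute value is negative, then $|G_k|\le N^{-1/2}|x_k|$. Induction therefore gives

$$
0\le|G_n|-\Lambda(x)\le N^{-1/2}\max_k|\xi_k|.
$$

The right side is $O(N^{-1/4})$ in $L^4$. The same argument applies to $|D_n|$ and $\Lambda(y)$. So we may replace $(|G_n|,|D_n|)$ in (14) by $(\Lambda(x),\Lambda(y))$.

Given $\mathcal F_{k-1}$, the variables $x_k$ and $y_k$ are centered, and their variances are $H_k(r_k)$ and 1. Their conditional covariance is

$$
w_k=\operatorname{sgn}G_{k-1}\,\operatorname{sgn}D_{k-1}\,\{\bar\mu_k(r_k)-c\}\ \ge\ -b-\Delta_k,
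$$

by Lemma 3. For $k\le n$, we have $E\Delta_k=O(N^{-1/2})$.

**Step 4: Gaussian comparison.** Let $(x_k',y_k')$ be independent centered Gaussian pairs with variances $s^2$ and 1 and covariance $-b$. Take them independent of the experiment. With $\beta=N^{1/6}$, define

$$
\Lambda^\beta(x)=\frac1\beta\log\sum_{j=0}^n\exp\Big(\frac\beta{\sqrt N}\sum_{k=j+1}^nx_k\Big),\qquad F(x,y)=f(\Lambda^\beta(x))\,g_t(\Lambda^\beta(y)).
$$

We have $0\le\Lambda\le\Lambda^\beta\le\Lambda+\beta^{-1}\log(N+1)$. Differentiation gives

$$
0\le\partial_k\Lambda^\beta\le N^{-1/2},\qquad 0\le\partial_k^2\Lambda^\beta\le\beta/N,\qquad|\partial_k^3\Lambda^\beta|\le\beta^2N^{-3/2}.
$$

On $[0,\infty)$, $g_t$ is positive, bounded and nonincreasing, with bounded derivatives. This has three consequences.

- $-C/N\le F_{x_ky_k}\le0$.
- $|F_{x_kx_k}|\le C\beta/N$, and $F_{x_kx_k}\ge0$ if $f$ is convex.
- Third derivatives in $(x_k,y_k)$ are at most $C\beta^2N^{-3/2}\{1+\Lambda^\beta(x)\}$ in absolute value.

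Let $F^{(k)}$ be $F$ evaluated with the actual pairs in positions $1,\dots,k$ and the Gaussian pairs afterwards. Expand $F^{(k)}$ and $F^{(k-1)}$ to second order about their common argument with $(0,0)$ in position $k$. The coefficients depend only on $\mathcal F_{k-1}$ and the later Gaussian pairs. The first-order terms have mean zero, and the $F_{y_ky_k}$ terms cancel. Thus

$$
EF^{(k)}-EF^{(k-1)}=\tfrac12E\big[F_{x_kx_k}\{H_k(r_k)-s^2\}\big]+E\big[F_{x_ky_k}(w_k+b)\big]+O(\beta^2N^{-3/2}). \tag{15}
$$

To justify the remainder, note that all entries have bounded fourth moments. By Doob's and Burkholder's inequalities, the supremum of $\Lambda^\beta$ along each Taylor segment is bounded in $L^4$. Apply Hölder's inequality with exponents $4$ and $4/3$.

By Lemma 3, the first term in (15) is at most $C\beta N^{-3/2}$ if $f$ is convex. Under (S), its absolute value has that bound without convexity. The second term is at most $CN^{-3/2}$. Under (S) and (12), its absolute value has that bound, because $|w_k+b|\le\Delta_k$. Summing over $k$ and removing the smoothing yields

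$$
E\{f(\Lambda(x))g_t(\Lambda(y))\}\le E\{f(\Lambda(x'))g_t(\Lambda(y'))\}+O(N^{-1/6}\log N). \tag{16}
$$

Under (S) and (12), equality holds up to the same error.

**Step 5: the limit.** Reversing the order of the Gaussian pairs turns $\Lambda(x')$ and $\Lambda(y')$ into maxima of partial sums. By Donsker's theorem and the moment bounds, the right side of (16) tends to

$$
E\{f(\sqrt t\,U)\,g_t(\sqrt t\,U')\}, \tag{17}
$$

where

$$
U=s_\infty\max_{[0,1]}\big\{\sqrt{1-\rho_\infty^2}\,Z+\rho_\infty Z'\big\},\qquad U'=-\min_{[0,1]}Z'.
$$

Since $U'$ is half-normal, $Eg_t(\sqrt t\,U')=1$. Write $g_t(\sqrt t\,u)=\int1\{u<\varepsilon\}\,\nu_t(d\varepsilon)$ for $u\ge0$, with $\nu_t$ a positive measure. Then (17) is the average of $E\{f(\sqrt t\,U)\mid U'<\varepsilon\}$ under the probability measure $P(U'<\varepsilon)\,\nu_t(d\varepsilon)$. The mass of this measure above any $\varepsilon_0>0$ is at most $g_t(\sqrt t\,\varepsilon_0)$, which vanishes as $t\uparrow1$.

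For $x>1$, gambler's ruin and the strong Markov property give

$$
P(\max Z'>x,\ U'<\varepsilon)\le\frac{\varepsilon}{1+\varepsilon}\,P(\max Z'>x-1).
$$

Also, $P(U'<\varepsilon)$ is at least a positive constant times $\varepsilon/(1+\varepsilon)$. So the conditional laws of $U$ have Gaussian tails, uniformly in $\varepsilon$. By fact 1, (17) tends to $Ef(s_\infty T_{\rho_\infty})$ as $t\uparrow1$.

Letting $N\to\infty$ and then $t\uparrow1$ in (14) and (16) proves (13). It also proves convergence under (S) and (12). ∎

### Proof of Theorem 2

The dealing argument below is a special case of predictable sampling from an exchangeable sequence (Kallenberg, 1988).

**Lemma 5.** *Let $U_k\in\{0,1\}$ be a function of $W_1,\dots,W_{k-1}$. Then $|\sum_kU_k\epsilon_k|$ is stochastically at most $\mathcal K$. The two have the same law if $U_k=1$ whenever*

$$
\Big|\sum_{j<k}U_j\epsilon_j\Big|<\Big|\sum_{j<k}(1-U_j)\epsilon_j\Big|,
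$$

*and $U_k=0$ whenever the reverse strict inequality holds.*

*Proof.* Shuffle $N_+$ cards marked $1/N_+$ with $N_-$ cards marked $-1/N_-$. Let $\Sigma_0,\dots,\Sigma_N$ be the partial sums from the top, so that $\Sigma_0=\Sigma_N=0$. At step $k$, deal from the top if $U_k=1$ and from the bottom otherwise. Given the cards dealt, the rest are uniformly shuffled. So the dealt sequence has the law of $(\epsilon_k)$.

When positions $l+1,\dots,m$ remain, the two sums in the display are $\Sigma_l$ and $-\Sigma_m$. At the end, $l=m$ and $|\sum_kU_k\epsilon_k|=|\Sigma_l|\le\max_j|\Sigma_j|$. The last quantity has the law of $\mathcal K$.

Under the stated choice of $U_k$, each step discards an endpoint of $\{l,\dots,m\}$ at which $|\Sigma|$ is no larger than at the other endpoint. So $\max_{l\le j\le m}|\Sigma_j|$ never changes, and the final inequality is an equality. ∎

*Part (a).* Put $U_k=1\{B_k=+1\}$. Since $\sum_k\epsilon_k=0$,

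$$
\widehat\theta_{A,1}-\theta_A=\mathcal E_0+\theta_B\sum_kU_k\epsilon_k,
$$

where $\mathcal E_0$ is the error for the table $Y_i(a,\cdot)$. The sequence $(W_k,B_k)_k$ is independent of the order. Given this sequence, the set of units in arm $+$ is uniform, so $\mathcal E_0$ has mean 0 and variance $V_0$. The mean squared error is therefore $V_0+\theta_B^2E(\sum_kU_k\epsilon_k)^2$.

Condition on all the mechanism's auxiliary randomness and apply Lemma 5. This gives the bound, with equality for the balancing mechanism. Reversing that mechanism's initial coin reverses every $B_k$ and the sign of $\sum_kU_k\epsilon_k$. This proves the remaining claims.

*Part (b).* Condition on the order and the seed. Now $e_k=0$. The quantity $h_k=\sqrt{pq}\,\mu_{(k)}$ is a function of $W_1,\dots,W_{k-1}$, with values in a fixed interval $[l,l+R]$. By (7) and $\sum_k\epsilon_k=0$,

$$
\widehat\theta_{A,1}-\theta=\sum_kh_k\epsilon_k=\int_l^{l+R}\sum_k1\{h_k>u\}\,\epsilon_k\,du .
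$$

Apply Jensen's inequality to the integral, and then Lemma 5 for each $u$. The equality case is the second part of Lemma 5. ∎

### Proof of Corollary 1

Let $u_k$ be the value of $2\pi_B-1$ used at step $k$, and let $\bar u$ be the average of these values. Given $\mathcal F_{k-1}$, the conditional mean of $u_k(\mu^0_{i_k}-\bar\mu^0)$ is $u_k$ times an average over the remaining units. Its $L^2$ norm is at most $C(N-k+1)^{-1/2}$. Separating conditional means and martingale increments, as in Lemma 1, gives

$$
\Big\|N^{-1}\sum_ku_k(\mu^0_{i_k}-\bar\mu^0)\Big\|_2\le CN^{-1/2}.
$$

By (3) and Lemma 4, uniformly over mechanisms,

$$
N\widehat V=\sigma^2+b^2(1-\bar u^2)+S^2_\tau+O(N^{-1/2})\quad\text{in }L^1 .
$$

In (a), $S^2_\tau=0$. So $N\widehat V$ is at most $s^2$ plus a term that vanishes in $L^1$. Both claims follow from Lemma 2 and Theorem 1(b).

In (b), $N\widehat V\ge\sigma^2-o_P(1)$. The law of $T_\rho$ is weakly continuous in $\rho$, so its quantiles are continuous by Proposition 2. Hence $d_\alpha$ is continuous, and it is nondecreasing in each argument. So $\sqrt N$ times the half-width is at least the $(1-\alpha)$-quantile of $sT_\rho$, minus $o_P(1)$. Apply Theorem 1(b). ∎

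## C Proof of the result in Section 4

### Proof of Theorem 3

Let $\ell_k=k^{-1}\sum_{j\le k}\mu_{(j)}$ and $\ell_0=0$. By (7), $N(\widetilde\theta_A-\theta)=J_0+J_1+J_2$, where

$$
J_0=\sum_k\big\{(\mu_{(k)}-\ell_{k-1})(\eta_k-\delta_k)+e_k\big\},
$$

$$
J_1=\sum_k\delta_k(\mu_{(k)}-\hat\mu_k),\qquad J_2=\sum_k(\ell_{k-1}-\hat\ell_{k-1})(\eta_k-\delta_k).
$$

Both $J_0$ and $J_2$ are sums of martingale differences under $P$. A direct calculation gives $E_Q(\hat\mu_k\mid\mathcal F_k^-)=\mu_{(k)}$.

By Lemma 1, the $k$th term of $J_1$ has conditional mean at most $CM_k\delta_k^2$ in absolute value. Its second moment is at most $CE(M_k^2\delta_k^2)$. So (8) gives $\|J_1\|_2=O(\log N)$, which proves the bias bound. Lemma 1 also gives $\|\hat\ell_k-\ell_k\|_2\le Ck^{-1/2}$, so $EJ_2^2=O(\log N)$.

Given $\mathcal F_k^-$, the $k$th term of $J_0$ has variance

$$
(\mu_{(k)}-\ell_{k-1})^2+\omega_{(k)}+O\big(|\delta_k|\{(\mu_{(k)}-\ell_{k-1})^2+M_k^2\}\big).
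$$

By Cauchy–Schwarz, (C1) and (8), the expected remainders sum to $O(\sqrt N)$. The usual updating identity for a sum of squares is

$$
\sum_k\frac{k-1}{k}(\mu_{(k)}-\ell_{k-1})^2=\sum_k(\mu_{(k)}-\ell_N)^2=(N-1)S^2_\mu(\tilde r).
$$

Dropping the factors $(k-1)/k$ changes the expectation by $O(\log N)$. Hence $EJ_0^2=N^2EV(\tilde r)+O(\sqrt N)$, and in particular $\|J_0\|_2=O(\sqrt N)$. Therefore

$$
E(J_0+J_1+J_2)^2=N^2EV(\tilde r)+O(\sqrt N\log N).
$$

This is the first display of the theorem. The second follows from Lemma 4.

Finally, $\sum_k(\mu_{(k)}-\ell_N)^2\le\sum_k(\mu_{(k)}-c)^2$. Under (C2), Lemmas 2 and 3 then give

$$
N^2EV(\tilde r)\le\sum_kEH_k(r_k)+O(1)\le Ns^2+O(\sqrt N)\le N^2V^*+O(\sqrt N).\qquad∎
$$
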